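# Matrix Completion from Lower Bounds: Cost-Sensitive Recovery When the Correct Entries Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit feedback understates preference: a few recorded values are accurate, the rest are too small, and the learner is not told which are which. We study the recovery of an $n\times n$ matrix of rank $r$ from such data when an adversary chooses the underestimates.

Our main result needs no incoherence. Suppose the accurate entries contain an expander of degree $\mathrm{poly}(r/\varepsilon)$ with near-optimal spectral gap. Then an iterative re-weighted algorithm recovers the matrix, outside $\varepsilon n$ rows and columns, to within $\mathrm{poly}(r/\varepsilon)$ times the noise on those entries. The degree does not depend on $n$, the condition number or the precision. Arbitrary outliers are allowed, up to a $\mathrm{poly}(\varepsilon/r)$ fraction of the size of the expander. The algorithm combines a capped cost-sensitive loss with a log-determinant potential.

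If the accurate entries are random and the standard and joint incoherence parameters are bounded, one convex program recovers the whole matrix from $O(nr\log n)$ exact entries in unknown positions. For such matrices under independent one-sided uniform noise of width $\sigma$, its mean absolute error is $O(\sigma r\log n/n)$. This is optimal up to the logarithm.

## 1 Introduction

Recommender systems often learn from viewing time, play counts or purchases [2]. Such a record is a lower bound on interest. A user may never see an item, or may abandon it for reasons unrelated to taste. The model of Yang, Zhao, Liu and Gao [1] responds with three devices: unequal costs for the two directions of error, a capped unilateral loss against outliers, and a log-determinant surrogate for the rank. They argue that this asymmetry improves the $1/\sqrt n$ rate of 1-bit matrix completion [4] to $1/n$ on square matrices. Their theorems, which build on [3], bound a risk in terms of a nuclear-norm radius. When that radius has order $n$, as it does for dense matrices, the bound is again of order $1/\sqrt n$. This leaves open whether one-sided data determine the preference matrix, and whether asymmetry really gives a faster rate.

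Existing recovery theory has two limitations here. The first is that matrix completion must be told which entries to trust. This applies to:

- nuclear-norm methods [5, 6] and recent work on optimal sample sizes [7, 8];
- completion on expanders [10, 11];
- semi-random sampling [12] and clipped observations [13];
- the algorithm of Kelner et al. [9], which completes 99% of the rows and columns from random entries without incoherence.

The second is that robust matrix decomposition, which does not know the corrupted positions, needs many more correct entries. The guarantee of [14] needs most entries to be correct. Those of [15, 16] allow most to be wrong, but then require random symmetric errors and at least about $\sqrt n$ correct entries per row. Asymmetric weights reach sparser data for 0-1 cluster matrices [17].

In this work we show that, when errors are one-sided, the trusted positions need not be known. Theorem 1 applies to every low-rank matrix. For fixed $r$ and $\varepsilon$, it needs only a constant number of accurate entries per row, arranged as an expander and hidden among adversarial underestimates. Its polynomials have high degree, but it involves no logarithm of the dimension or of the precision. Theorem 2 gives the usual sample size $O(nr\log n)$ under standard and joint incoherence. It also tolerates randomly placed outliers that are almost as frequent as the accurate entries. Both theorems yield a $1/n$ rate under one-sided noise, up to a logarithm in the second case. Throughout, the preference matrix itself has low rank. We do not treat thresholded matrices of high rank.

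Several ideas are borrowed. Completing most rows and columns by repeated refinement comes from [9], and max-norm estimates on expanders come from [10]. Lemma 2.3 uses a variant of Forster's transform [18] and of robust scatter estimation [19]. Charging outliers to a determinant is in the spirit of [20], and our charging of weights follows the local-ratio method [21]. Theorem 2 adapts Talagrand's argument for subspaces of $L_1$ [22]. For linear regression, fast rates under one-sided noise are classical [23]. The main new step is to locate badly fitted rows and columns without knowing any accurate entry.

## 2 Algorithm

Let $M\in\mathbb R^{n\times n}$ have rank at most $r$. We observe $A$, with $A_{ij}=-\infty$ for a missing entry. Let $J$ be the all-ones matrix, and let $1_G$ be the indicator matrix of a set $G$ of entries.

**Definition 1.** The observation $A$ is *$(d,\gamma,\delta)$-admissible* for $M$, where $d$ is a positive integer, if there are sets $G$ and $O$ of entries such that:

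a) $G$ has at most $2d$ entries in each row and column, and $\|1_G/d-J/n\|\le\gamma$ in spectral norm;

b) $|O|\le\gamma dn$;

c) $A_{ij}\le M_{ij}+\delta$ outside $O$, and $A_{ij}\ge M_{ij}-\delta$ on $G\setminus O$.

The entries of $O$ are the outliers. Neither $G$ nor $O$ is given to the algorithm.

We write $x_+=\max(x,0)$ and $x_-=(-x)_+$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $C,c$ denote positive absolute constants. Put
$$\operatorname{av}(Z)=\frac1{n^2}\sum_{i,j}Z_{ij},\qquad \operatorname{av}_G(Z)=\frac1{dn}\sum_{(i,j)\in G}Z_{ij},\qquad \nu(Z)=\frac{\|Z\|_*}{n}.$$
The max-norm $\|Z\|_{\max}$ is the least value of $\max_i|u_i|\cdot\max_j|v_j|$ over factorizations $Z_{ij}=u_i^\top v_j$. It dominates both $\|Z\|_\infty$ and $\nu(Z)$, and it is submultiplicative under entrywise products. Condition a) gives
$$|\operatorname{av}_G(Z)-\operatorname{av}(Z)|\le\gamma\,\nu(Z)\quad\text{for all }Z.\tag{2.1}$$

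Given $r\ge1$ and $\varepsilon\in(0,1)$, set
$$T=400r^2,\quad K=\frac{24rT}{\varepsilon},\quad \beta=\frac{c_0\varepsilon^2}{rT^2},\quad \zeta=\frac\beta K,\quad s=\frac{\zeta}{2r},\quad \gamma_1=\frac{s^2}{16},\quad \gamma=\frac{\gamma_1^2}{4}.\tag{2.2}$$
The absolute constant $c_0\le1$ is chosen in the proof of Theorem 1, and the constants in the lemmas do not depend on it. Thus $\gamma=c(\varepsilon/r^3)^{12}$ and $\gamma\le\zeta\le\beta\le\frac12$. In Sections 2.1–2.3, $A$ is $(d,\gamma,\delta)$-admissible with $\delta>0$.

### 2.1 Re-weighted Asymmetric Learning Framework

The algorithm keeps an estimate $X$ of rank at most $r$ and exponents $a_i,b_j\ge0$. A large exponent marks a row or column as unreliable. For any matrix $Z$, its weighted version is
$$\tilde Z_{ij}=\frac{\gamma}{\delta}\,2^{-a_i-b_j}Z_{ij}.$$
The residual $R=\tilde A-\tilde X$ is known. The error $D=\tilde M-\tilde X$ is unknown and has rank at most $2r$. By Definition 1,
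$$R\le D+\gamma\ \text{ outside }O,\qquad R\ge D-\gamma\ \text{ on }G\setminus O.\tag{2.3}$$

**Definition 2.** A *core* is a submatrix that omits at most $\zeta n$ rows and $\zeta n$ columns and satisfies $\|D^\circ\|_{\max}\le T$. Here $D^\circ$ equals $D$ on the submatrix and zero elsewhere.

#### 2.1.1 Cost-Sensitive Capped Loss

To estimate $D$, we cap the residual at $T$ and make falling below it expensive:
$$\Delta\in\arg\min_{\|\Delta\|_{\max}\le4T}\ \operatorname{av}(\Delta)+\frac2{dn}\sum_{i,j}\big(\min(R_{ij},T)-\Delta_{ij}\big)_+.\tag{2.4}$$

**Lemma 2.1.** *If a core exists, then $\|\Delta-D^\circ\|_F\le CT\sqrt\zeta\,n$.*

*Proof.* Let $D^*$ equal $D+\gamma$ on the core and $T+\gamma$ elsewhere. Then $\|D^*\|_{\max}\le3T+\gamma\le4T$. By (2.3), the hinge terms at $D^*$ vanish outside $O$, and on $O$ each is at most $2T$. So the objective at $D^*$ is at most $\operatorname{av}(D^*)+4T\gamma$.

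Put $F=\Delta-D^*$, so that $\|F\|_{\max}\le8T$. On an entry of $G\setminus O$ inside the core, the hinge term at $\Delta$ is at least $(F_{ij})_--2\gamma$. The set $G$ has at most $(\gamma+4\zeta)dn$ other entries. Optimality of $\Delta$ therefore gives
$$\operatorname{av}(F)+2\operatorname{av}_G(F_-)\le CT\zeta.$$
By (2.1), $\operatorname{av}_G(|F|)=\operatorname{av}_G(F)+2\operatorname{av}_G(F_-)\le CT\zeta$. Applying (2.1) to the entrywise square gives
$$\operatorname{av}(F\circ F)\le8T\operatorname{av}_G(|F|)+64T^2\gamma\le CT^2\zeta.$$
Finally, $\|D^*-D^\circ\|_F\le CT\sqrt\zeta\,n$. ∎

#### 2.1.2 Detection of Unreliable Rows and Columns

Two tests decide when to raise the exponents. A test that fires returns probability vectors $\pi$ on the rows and $\pi'$ on the columns.

*Excess test.* Let $H^+=\{(i,j):R_{ij}>1\}$. Greedily choose a maximal subset of $H^+$ with at most $d$ entries in each row and column. The test fires if this subset has more than $2\gamma dn$ entries. It returns the marginals of the uniform distribution on the subset.

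*Hole test.* This test looks for a region in which all the data lie far below the estimate. Let $H=\{(i,j):R_{ij}\ge-1\}$, and solve the concave maximization
$$\max_{Z\le1\text{ entrywise}}\ \mathcal V(Z)-\gamma_1\nu(Z),\qquad \mathcal V(Z)=\operatorname{av}(Z)-\frac1{dn}\sum_H(Z_{ij})_+.\tag{2.5}$$
The test fires if the maximum exceeds $\gamma_1$. From a singular value decomposition (SVD) $Z=\sum_l\sigma_ly_lz_l^\top$ of a maximizer, it returns
$$\pi_i=\sum_l\sigma_ly_{li}^2/\|Z\|_*,\qquad \pi'_j=\sum_l\sigma_lz_{lj}^2/\|Z\|_*.$$

**Lemma 2.2.** *Suppose $|D_{ij}|\le\frac12$ whenever $i\notin S$ and $j\notin S'$. If either test fires, then $\pi(S)+\pi'(S')\ge\frac18$.*

*Proof.* By (2.3), an entry of $H^+\setminus O$ has $D_{ij}>\frac12$, so $i\in S$ or $j\in S'$. If the excess test fires, at least half of its subset lies outside $O$. This settles the first case.

For the hole test, let $Z$ be the maximizer. Let $Z^0$ be $Z$ with the rows in $S$ and the columns in $S'$ set to zero. Every entry of $G\setminus O$ outside these rows and columns belongs to $H$. Since $Z\le1$, (2.1) gives
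$$\mathcal V(Z^0)\le\gamma+\gamma\nu(Z).$$
The matrix $Z-Z^0$ is feasible, and $\mathcal V(Z)=\mathcal V(Z^0)+\mathcal V(Z-Z^0)$. Optimality of $Z$ yields
$$\gamma_1\big(\nu(Z)-\nu(Z-Z^0)\big)\le\gamma+\gamma\nu(Z).$$
Also $\nu(Z)\ge\operatorname{av}(Z)>\gamma_1$ and $\gamma=\gamma_1^2/4$. Hence $\nu(Z-Z^0)\ge\nu(Z)/2$.

On the other hand, split $Z-Z^0$ into the rows in $S$ and the remaining part of the columns in $S'$. Applying $\|PQ\|_*\le\|P\|_F\|Q\|_F$ to the balanced SVD factors of $Z$ gives
$$\nu(Z-Z^0)\le\big(\sqrt{\pi(S)}+\sqrt{\pi'(S')}\big)\nu(Z).$$
The two square roots therefore sum to at least $\frac12$, and the claim follows. ∎

**Lemma 2.3.** *If neither test fires, a core exists.*

*Proof.* See Section A of the Supplementary Material. ∎

**Remark:** The bound $T$ does not depend on the omitted fraction $\zeta$. This is what makes the error in Lemma 2.1 small. Outside the core, $D$ may be arbitrarily large, and the algorithm never identifies the core.

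### 2.2 Rank Control by the Log-Determinant

Adding $\Delta$ increases the rank. Truncating back to rank $r$ could fail if the rows outside the core dominated $\tilde X$. To prevent this we use
$$\varphi(\tilde X)=\log\det\big(I+\tilde X^\top\tilde X/n^2\big),$$
a variant of the function in [1]. The *leverage* of row $x_i^\top$ of $\tilde X$ is
$$\ell_i=x_i^\top(n^2I+\tilde X^\top\tilde X)^{-1}x_i.$$
Column leverages are defined from $\tilde X^\top$. Raising exponents never increases $\varphi$. Raising $a_i$ by one halves row $i$, so it changes $\varphi$ by
$$\log(1-3\ell_i/4)\le-3\ell_i/4.\tag{2.6}$$
The same holds for columns.

**Lemma 2.4.** *Suppose that a core exists and that all leverages are at most $K/n$. Let $Y$ be a best rank-$r$ approximation of $\tilde X+\Delta$ in Frobenius norm. Then*
$$Y=\tilde X+D^\circ+N,\qquad \nu(N)\le CT\sqrt{r\beta}=C\sqrt{c_0}\,\varepsilon.$$

*Proof.* Let $P$ and $P'$ be the coordinate projections onto the rows and columns of the core. Put $X_1=P\tilde X$ and $X_0=\tilde X-X_1$. The omitted rows have total leverage at most $K\zeta=\beta$. Hence $X_0^\top X_0\preceq\beta(n^2I+\tilde X^\top\tilde X)$, and so
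$$X_0^\top X_0\preceq2\beta\,(n^2I+X_1^\top X_1).$$
It follows that $X_0=QX_1+E$ for some $Q,E$ with $\|Q\|\le\sqrt{2\beta}$ and $\|E\|\le\sqrt{2\beta}\,n$. The rows of $E$ lie in the row space of $\tilde X$, so $\|E\|_F\le\sqrt{2r\beta}\,n$.

With $L=(I+Q)P$ we have $\tilde X=L\tilde X+E$. In the same way, $\tilde X=\tilde XL'+E'$ with $L'=P'(I+Q')$ and the same bounds. Therefore
$$\|L\tilde XL'-\tilde X\|_F\le3\sqrt{2r\beta}\,n,\qquad \|LDL'-D^\circ\|_F\le3\sqrt{2\beta}\,Tn.$$
The matrix $L\tilde ML'=L\tilde XL'+LDL'$ has rank at most $r$. By these bounds and Lemma 2.1, it lies within $CT\sqrt\beta\,n$ of $\tilde X+\Delta$ in Frobenius norm. So does $Y$, which gives $\|N\|_F\le CT\sqrt\beta\,n$. Since $N$ has rank at most $4r$, the claim follows. ∎

### 2.3 Optimization

Algorithm 1 lowers weights until Lemmas 2.3 and 2.4 apply. It then improves $X$ and raises the weights again. All iterations use the same data.

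> **Algorithm 1** Re-weighted completion from lower bounds
>
> **Input:** $A,r,\varepsilon,d,\delta$ and a bound $B\ge\|M\|_\infty$.
>
> **Initialize:** $X=0$, $a_i=\log_2(2+8B/\delta)$, $b_j=0$.
>
> **Repeat** the first step that applies:
>
> 1. If a test fires, set $a\leftarrow a+\pi$ and $b\leftarrow b+\pi'$.
> 2. If some row or column has leverage above $K/n$, raise the exponent of one such row or column by one.
> 3. If fewer than $\varepsilon n/2$ of the $2n$ exponents are at least one, **return** $X$.
> 4. Solve (2.4), and replace $X$ by the matrix whose weighted version is the $Y$ of Lemma 2.4. Then, keeping $X$ fixed, set $a_i\leftarrow(a_i-1)_+$ and $b_j\leftarrow(b_j-1)_+$ for all $i,j$.

### 2.4 A Single Convex Program

For incoherent matrices, no re-weighting is needed. Consider
$$\min_X\ \sum_{i,j}X_{ij}+\kappa\sum_{i,j}(A_{ij}-X_{ij})_++\lambda\|X\|_*.\tag{2.7}$$
Up to an additive constant, the loss at a finite entry is $(X_{ij}-A_{ij})_++(\kappa-1)(A_{ij}-X_{ij})_+$. This is a cost-sensitive absolute loss.

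Let $M=U\Sigma V^\top$ be a compact SVD of rank $r$. The standard and joint incoherence parameters are
$$\mu=\frac nr\max_i\max\{|U^\top e_i|^2,|V^\top e_i|^2\},\qquad \mu_1=\frac{n^2}{r}\|UV^\top\|_\infty^2.$$

**Definition 3.** In the *$(\rho,\eta,\delta)$ model*, $M$ is fixed and the entries receive independent labels. Each entry is *accurate* with probability at least $\rho$, *wild* with probability at most $\eta$, and *low* otherwise. The probabilities may vary between entries. An adversary who sees $M$ and all labels chooses $A$ subject to $|A_{ij}-M_{ij}|\le\delta$ on accurate entries and $A_{ij}\le M_{ij}+\delta$ on low entries. The labels are not revealed.

### 2.5 Theoretical Analysis

**Theorem 1.** *Let $\gamma=c(\varepsilon/r^3)^{12}$ be as in (2.2), and let $\delta>0$. Let $M$ be any matrix of rank at most $r$ with $\|M\|_\infty\le B$, and let $A$ be $(d,\gamma,\delta)$-admissible for $M$. Algorithm 1 stops after*
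$$O\big((n+1/\varepsilon)\log(2+B/\delta)\big)$$
*iterations, each using a bounded number of polynomial-size convex programs and SVDs. Its output has rank at most $r$ and satisfies*
$$|X_{ij}-M_{ij}|\le1600\,r^2\delta/\gamma$$
*outside some set of at most $\varepsilon n$ rows and $\varepsilon n$ columns.*

*Proof.* For the analysis, we maintain *debts* $p_i,q_j\ge0$ such that
$$|D_{ij}|\le\tfrac18\,2^{p_i+q_j}\quad\text{for all }i,j.\tag{2.8}$$
Initially all debts are zero. Define the nonnegative potential
$$\Psi=\sum_ia_i+\sum_jb_j+24\Big(\sum_ip_i+\sum_jq_j\Big)+\frac{3n}{K}\,\varphi(\tilde X).$$
Its initial value is $n\log_2(2+8B/\delta)$.

*Step 1.* Let $S=\{i:p_i\ge1\}$ and $S'=\{j:q_j\ge1\}$. By (2.8), Lemma 2.2 applies. Replace $p_i$ by $(p_i-\pi_i)_+$ and $q_j$ by $(q_j-\pi'_j)_+$. This preserves (2.8) and lowers the total debt by at least $\frac18$. The exponents gain $2$ in total, and $\varphi$ does not increase. So $\Psi$ falls by at least $1$.

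*Step 2.* Keep the debts unchanged. By (2.6), $\Psi$ changes by at most $1-\frac94<-1$.

*Step 4.* Lemmas 2.3 and 2.4 apply. After $X$ and the exponents are updated, the new error is entrywise at most
$$4|D-D^\circ|+4|N|.$$
The SVD of $N$ gives $x_i,y_j\ge0$ with $|N_{ij}|\le x_iy_j$ and $\sum x_i^2=\sum y_j^2=n\nu(N)$. Add $\log_2\max(1,8x_i)$ to each $p_i$, and add a further $3$ if row $i$ is outside the core. Do the same for the columns.

With the new debts, $4|N_{ij}|\le\frac1{16}2^{p_i+q_j}$. The term $4|D-D^\circ|$ vanishes on the core and obeys the same bound elsewhere. So (2.8) is preserved. Since $\log_2\max(1,x)\le x^2$, the total debt grows by at most $(6\zeta+128\nu(N))n$. We fix $c_0$ so small that this is at most $\varepsilon n/192$.

Next, $\|Y-\tilde X\|\le2Tn$, and lowering the exponents multiplies singular values by at most $4$. Both estimates have rank at most $r$, and
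$$1+16(x+2T)^2\le129T^2(1+x^2).$$
Hence $\varphi$ grows by at most $r\log(129T^2)\le rT$. Step 3 did not apply, so the exponents lose at least $\varepsilon n/2$ in total. Thus $\Psi$ changes by at most
$$-\frac{\varepsilon n}2+\frac{\varepsilon n}8+\frac{3rTn}{K}=-\frac{\varepsilon n}4.$$

These three cases give the iteration bound. At termination, Lemma 2.3 provides a core. Remove the rows and columns outside it, and those with exponent at least one. This removes at most $(\zeta+\varepsilon/2)n\le\varepsilon n$ of each. On the remaining entries, $|X_{ij}-M_{ij}|\le4T\delta/\gamma$. ∎

**Remark:** Noiseless data are admissible for every $\delta>0$. The same $O(dn)$ accurate entries then give any desired precision. If $M$ is integral, rounding recovers it exactly outside the exceptional rows and columns. Some exceptions are unavoidable: the observation $A=0$ fits both $M=0$ and $M=e_ie_j^\top$ whenever $(i,j)\notin G$.

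Random entries supply the expander. Select each entry independently with probability $d/n$, and delete the selected entries in rows and columns of degree above $2d$. The remaining set satisfies $\|1_G-(d/n)J\|\le C\sqrt d$ with probability $1-o(1)$ as $n\to\infty$ [24]. So Theorem 1 applies with
$$d=\lceil C/\gamma^2\rceil=O\big((r^3/\varepsilon)^{24}\big).\tag{2.9}$$
Larger, non-uniform probabilities are covered by thinning. Moreover, $M$ may be chosen after $G$.

**Theorem 2.** *In the $(\rho,\eta,\delta)$ model with $0\le\eta<\rho$ and $\delta\ge0$, put $g=(\rho-\eta)/(\rho+\eta)$ and $\kappa=2/(\rho+\eta)$. There is an absolute constant $C_1$ such that, if*
$$\rho g^2\ge\frac{C_1\mu r\log n}{n}\qquad\text{and}\qquad C_1\sqrt{\frac n\rho}\le\lambda\le\frac{gn}{4\sqrt{\mu_1r}},\tag{2.10}$$
*then with probability at least $1-3/n^2$, problem (2.7) has a minimizer and every minimizer satisfies*
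$$\frac1{n^2}\|X-M\|_1\le\frac{12\,\delta}{g}.$$
*In particular, $X=M$ when $\delta=0$. Both conditions in (2.10) can be met once $\rho g^2\ge Cr(\mu\log n+\mu_1)/n$.*

*Proof.* See Section B of the Supplementary Material. ∎

**Corollary 1.** *Let $A=M-S$, where the $S_{ij}\ge0$ are independent and $\Pr(S_{ij}\le t)\ge t/\sigma$ for $0\le t\le\sigma$.*

*a) If $d$ in (2.9) is at most $n$, then with probability $1-o(1)$, Algorithm 1 with $\delta=\sigma d/n$ has entrywise error at most $\mathrm{poly}(r/\varepsilon)\,\sigma/n$ outside $\varepsilon n$ rows and columns.*

*b) If $\rho=Cr(\mu\log n+\mu_1)/n\le1$, then with probability at least $1-3/n^2$, problem (2.7) with $\kappa=2/\rho$ and $\lambda=C_1\sqrt{n/\rho}$ has mean absolute error at most $12\sigma\rho$.*

*Proof.* For a), call an entry accurate if $S_{ij}\le\sigma d/n$, and apply Theorem 1. For b), apply Theorem 2 with $\delta=\sigma\rho$ and $\eta=0$. ∎

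**Remark:** Under Gaussian noise, the usual error per entry has order $\sigma\sqrt{r/n}$. Corollary 1 thus gives a setting in which asymmetry produces the quadratic improvement sought in [1].

## 3 Optimality Results

Even with known positions, order $nr\log n$ random entries are needed for exact completion of incoherent matrices [5]. We now examine three other features of Theorem 2.

### 3.1 Analysis for the Error Rate

**Lemma 3.1.** *Let $r$ be a power of two dividing $n$, and let the $S_{ij}$ be independent and uniform on $[0,\sigma]$. For every estimator $X$ based on $M-S$, some rank-$r$ matrix with $\mu,\mu_1\le2$ has $\mathbb E\|X-M\|_1/n^2\ge\sigma r/(8n)$.*

*Proof.* Expand each entry of an $r\times r$ Hadamard matrix into a constant square block of side $n/r$. The resulting matrix $M_0$ has $\mu=\mu_1=1$.

Start from $tM_0$. For each row and each column block, add $0$ or $h=\sigma r/(2n)$ to the corresponding $n/r$ entries, according to an independent fair bit. For large $t$, every resulting matrix has rank $r$ and $\mu,\mu_1\le2$.

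Flipping one bit changes the law of the data by at most $(n/r)h/\sigma=\frac12$ in total variation. So the expected absolute error at each entry, averaged over the bits, is at least $h/4$. ∎

### 3.2 Analysis for the Outlier Rate

**Lemma 3.2.** *If $\eta=\rho\le\frac12$ and $\delta=0$, no method recovers both $M=J$ and $M=2J$ with probability above $\frac12$.*

*Proof.* Let each $A_{ij}$ independently equal $2$ with probability $\rho$ and $1$ otherwise. For $M=J$, label the twos wild and the ones accurate. For $M=2J$, label the twos accurate and the ones low. The data have the same law in both cases. ∎

### 3.3 Analysis for Joint Incoherence

With known positions, no condition on $\mu_1$ is needed [6]. The next reduction adapts the argument for matrix decomposition in the same paper.

**Lemma 3.3.** *Fix $0<\tau<\frac12$. Suppose a polynomial-time algorithm exactly recovers, with probability at least $\frac23$ in the $(\frac12,0,0)$ model, every rank-one matrix with $\mu\le n^{1/2+\tau}$ and $\mu_1\le n^{1+2\tau}$. Then a planted biclique with $k=\lceil n^{1/2-\tau}\rceil$ vertices per side, in a random $n\times n$ bipartite graph of density $\frac12$, can be found in polynomial time with probability at least $\frac23$.*

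*Proof.* Let $A$ be minus the adjacency matrix, and let $M$ be minus the indicator of the biclique. Then $A\le M$. Given the biclique, equality holds independently at each entry with probability at least $\frac12$. Finally, $\mu=n/k$ and $\mu_1=n^2/k^2$. ∎

At $\rho=\frac12$ and $r=1$, Theorem 2 allows $\mu_1$ up to order $n$. If planted bicliques of this size are hard to find, that exponent cannot be improved in polynomial time.

## 4 Conclusion

When errors are underestimates, a low-rank matrix can be completed without knowing which entries are accurate. A hidden expander of degree $\mathrm{poly}(r/\varepsilon)$ suffices for all but $\varepsilon n$ rows and columns of any rank-$r$ matrix. With bounded standard and joint incoherence, one cost-sensitive convex program recovers the whole matrix from the usual number of random exact entries. The exponents in (2.9) have not been optimized, and finding the right dependence on $r$ and $\varepsilon$ remains open.

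## Supplementary Material

### A Proof of Lemma 2.3

*Choice of coordinates.* Write $D_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^{2r}$. Choose a continuously differentiable $h\ge0$ on $[0,\infty)$ such that:

- $h(x)=0$ for $x\le1$;
- $0\le xh'(x)\le1$ for all $x$;
- $xh'(x)=1$ for $x\ge4$.

For $0<\tau\le1$, minimize
$$\frac1n\sum_ih(u_i^\top\Lambda u_i)-s\log\det\Lambda+\tau\operatorname{tr}\Lambda$$
over $\Lambda\succ0$. The last two terms ensure that a minimizer exists. It satisfies
$$s\Lambda^{-1}=\frac1n\sum_ih'(u_i^\top\Lambda u_i)u_iu_i^\top+\tau I.\tag{A.1}$$
Since $h'\le1$, the trace of $\Lambda^{-1}$ is bounded independently of $\tau$.

Put $\hat u_i=\Lambda^{1/2}u_i$ and $\theta_i=|\hat u_i|^2h'(|\hat u_i|^2)\in[0,1]$. Let $f_i=\hat u_i/|\hat u_i|$, with $f_i=0$ if $u_i=0$. Conjugating (A.1) by $\Lambda^{1/2}$ and taking the trace gives
$$\frac1n\sum_i\theta_if_if_i^\top=sI-\tau\Lambda,\qquad \frac1n\sum_i\theta_i\le2rs=\zeta.\tag{A.2}$$
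Define $\Lambda',\hat v_j,\theta'_j,f'_j$ from the $v_j$ in the same way. Let $W=\Lambda^{-1/2}\Lambda'^{-1/2}$ and $w=\|W\|_F$, so that $D_{ij}=\hat u_i^\top W\hat v_j$.

A row with $|\hat u_i|\ge2$ has $\theta_i=1$. By (A.2), there are at most $\zeta n$ such rows, and likewise for columns. After these are removed, $D$ has max-norm at most $4w$. It therefore suffices to prove $w\le96r^2$. We may assume $w\ge4$.

*A lower bound on a second moment.* Put
$$\omega_{ij}=\theta_i\theta'_j,\qquad t_{ij}=f_i^\top Wf'_j/w.$$
Both matrices have max-norm at most one. Products of $\omega$ and $t$ below are entrywise. By (A.2),
$$\begin{aligned}w^2\operatorname{av}(\omega t^2)&=\operatorname{tr}\big(W^\top(sI-\tau\Lambda)W(sI-\tau\Lambda')\big)\\&\ge s^2w^2-s\tau\big(\operatorname{tr}\Lambda^{-1}+\operatorname{tr}\Lambda'^{-1}\big).\end{aligned}$$
Choose $\tau$ at the outset so small that the subtracted term is at most $s^2$. Then
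$$\operatorname{av}(\omega t^2)\ge s^2/2,\qquad \operatorname{av}(\omega)\le4r^2s^2.\tag{A.3}$$
Whenever $\omega_{ij}>0$, we have $|\hat u_i|,|\hat v_j|\ge1$. On these entries, $D_{ij}\le2$ implies $t_{ij}\le2/w$, and $D_{ij}\ge-2$ implies $t_{ij}\ge-2/w$.

*Use of the excess test.* Its subset has at most $2\gamma dn$ entries, so at most $4\gamma n$ rows and columns reach degree $d$. By maximality, every other entry of $H^+$ lies in one of them. Hence $|G\cap H^+|\le10\gamma dn$.

By (2.3), $D\le2$ on all but $11\gamma dn$ entries of $G$. We have $t^2+t\le4/w$ for $-1\le t\le2/w$, and $t^2+t\le2$ whenever $|t|\le1$. Thus $\operatorname{av}_G(\omega(t^2+t-4/w))\le22\gamma$. This matrix has max-norm at most $3$, so (2.1) gives
$$\operatorname{av}\big(\omega(t^2+t-4/w)\big)\le25\gamma.\tag{A.4}$$

*Use of the hole test.* Let $Z=-\omega(t+2/w)$. Then $Z\le1$ and $\nu(Z)\le2$. On $H\setminus O$ we have $D\ge-2$, so $Z\le0$ there. Since the test did not fire,
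$$-\operatorname{av}\big(\omega(t+2/w)\big)\le3\gamma_1+\gamma.\tag{A.5}$$

Adding (A.4) and (A.5) gives
$$\operatorname{av}(\omega t^2)-\frac6w\operatorname{av}(\omega)\le3\gamma_1+26\gamma\le4\gamma_1=\frac{s^2}4.$$
With (A.3), this yields $24r^2/w\ge\frac14$, that is, $w\le96r^2$. ∎

### B Proof of Theorem 2

Using auxiliary randomness, choose a subset $\Omega$ of the accurate entries and a superset $\Gamma$ of the wild entries. We arrange that each set includes entries independently, with probabilities exactly $\rho$ and $\eta$ respectively. Independence between the two sets is not needed. Define
$$\mathcal P^\perp Z=(I-UU^\top)Z(I-VV^\top),\qquad \mathcal PZ=Z-\mathcal P^\perp Z,$$
$$\|Z\|_\circ=\frac g4\|Z\|_1+\lambda\|\mathcal P^\perp Z\|_*.$$

*A uniform deviation bound.* Let $\Xi$ have independent random signs on $\Omega$ and zeros elsewhere, and let $p=\lceil2\log n\rceil$. Symmetrization and the contraction inequality [25, Lemma 6.3 and Theorem 4.12] give, for every 1-Lipschitz $\psi$ with $\psi(0)=0$,
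$$\Big\|\sup_{\|Z\|_\circ\le1}\Big|\sum_{i,j}\big((1_\Omega)_{ij}-\rho\big)\psi(Z_{ij})\Big|\Big\|_{L^p}\le4\Big\|\sup_{\|Z\|_\circ\le1}\langle\Xi,Z\rangle\Big\|_{L^p}.\tag{B.1}$$
Since $\langle\Xi,Z\rangle=\langle\mathcal P\Xi,Z\rangle+\langle\Xi,\mathcal P^\perp Z\rangle$, the supremum on the right is at most
$$\frac4g\|\mathcal P\Xi\|_\infty+\frac1\lambda\|\Xi\|.$$

We have $\|\mathcal P(e_ie_j^\top)\|_F^2\le2\mu r/n$. So each entry of $\mathcal P\Xi$ is a sum of independent centered terms bounded by $2\mu r/n$, with total variance at most $2\rho\mu r/n$. Bernstein's inequality, a union bound and (2.10) give
$$\big\|\,\|\mathcal P\Xi\|_\infty\big\|_{L^p}\le C\sqrt{\rho\mu r\log n/n}.$$

A matrix with independent symmetric entries, bounded by one and of variance at most $\rho$, satisfies $\Pr(\|\Xi\|>C\sqrt{\rho n}+t)\le2ne^{-ct^2}$ [26, Corollary 3.12, applied to its symmetric dilation]. As $\rho n\ge\log n$, the $L^p$ norm of $\|\Xi\|$ is at most $C\sqrt{\rho n}$.

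Now $\kappa\le2/\rho$. For large $C_1$, (2.10) makes $\kappa$ times the right side of (B.1) at most $1/(2e)$. The same estimates hold for $\Gamma$, because $\eta\le\rho$. By Markov's inequality, with probability at least $1-2/n^2$, every $Z$ satisfies
$$\kappa\Big(\sum_\Omega Z_--\sum_\Gamma Z_+\Big)\ge\kappa\Big(\rho\sum Z_--\eta\sum Z_+\Big)-\|Z\|_\circ.$$
Since $\kappa\rho-1=1-\kappa\eta=g$, this becomes
$$\sum Z+\kappa\Big(\sum_\Omega Z_--\sum_\Gamma Z_+\Big)\ge\frac{3g}4\|Z\|_1-\lambda\|\mathcal P^\perp Z\|_*.\tag{B.2}$$
Also $|\Omega|\le2\rho n^2$, except with probability $1/n^2$.

*Comparison with the target.* Let $X=M+Z$ have objective value at most that of $M+\delta J$. Checking the three labels gives, entrywise,
$$(A-X)_+-(A-M-\delta)_+\ge1_\Omega\,(Z_--\delta)-1_\Gamma\,Z_+.$$
The subgradient inequality for the nuclear norm, together with $\lambda\|UV^\top\|_\infty\le g/4$, gives
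$$\lambda\big(\|X\|_*-\|M+\delta J\|_*\big)\ge\lambda\|\mathcal P^\perp Z\|_*-\frac g4\|Z\|_1-\lambda\delta n.$$
Since $\mu_1\ge1$, we have $\lambda\le n$. Combining the last two inequalities with (B.2) yields
$$\frac g2\|Z\|_1\le\delta n^2+\lambda\delta n+\kappa\delta|\Omega|\le6\delta n^2.$$
This nonempty closed sublevel set is therefore bounded. A minimizer exists, and every minimizer obeys the stated bound. ∎
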